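# Disturbance Rejection with an Unknown Linear Model of Known Order: Sampled-Data Design and Best Possible Accuracy under Fast Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sampled-data tracking for a first-order plant that is bidirectionally coupled with a linear disturbance model of order and relative degree $p$. Measurements are noise-free, and errors are evaluated at the sampling instants. Andritsch, Koch and Moreno proved the accuracy $T^{p+1}\bar D$, with sampling time $T$ and disturbance input bound $\bar D$, for a known integrator chain. We treat general, possibly unstable, unknown models. For every $\varepsilon>0$, one controller that knows neither the parameters nor $\bar D$ reaches the accuracy $(\Gamma_p+\varepsilon)T^{p+1}\bar D$ in finite time. It requires that $T$ is small relative to the time scales of the system and that the reference or one of its derivatives is bounded. No deterministic causal controller achieves a constant below $\Gamma_p$ on this class. We show that $\Gamma_1=3/2$, that $\Gamma_p<1$ for $p\ge6$, and that $\Gamma_p^{1/p}\to e/\pi$. The controller has growing memory, and its convergence time is not bounded a priori. For a known plant with an unknown uncoupled disturbance, finite memory and a fixed number of steps suffice.

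## 1 Introduction

Continuous sliding-mode controllers contain a model of the disturbance. In the super-twisting algorithm (Levant, 1993) it is an integrator, and in the robust exact differentiator (Levant, 2003) it is an integrator chain. Implicit discretization (Acary and Brogliato, 2010) allows such algorithms to be implemented without discretization chattering. Proper implicit discretizations, which also retain the accuracy, were obtained by Seeber and Andritsch (2025) for the super-twisting controller, by Seeber (2025) for the differentiator, and by Zapf et al. (2026) for a double integrator with a Lipschitz disturbance.

Andritsch et al. (2026) designed the robust exact sliding-mode controller (RESMC) for a known linear disturbance model of order $p$. Their main theorem concerns the nominal case, in which plant and disturbance form an integrator chain. It states that the sampled error enters the band $T^{p+1}\bar D$ in finite time, and that it vanishes if $\bar D=0$. For other models they use an approximate discretization and give no accuracy theorem. They also ask whether a smaller band is possible for $p>1$.

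Unknown models have been studied in three related settings. Adaptive internal models (Nikiforov, 1998; Serrani et al., 2001) reject bounded signals of an unforced exosystem asymptotically. Adaptive one-step-ahead control (Goodwin et al., 1980) and set-membership estimation (Fomin et al., 1981) lead to controllers that asymptotically match the worst-case performance for known parameters (Sokolov, 1985, 2021). The tracking results of this theory assume a minimum-phase plant, so that the input stays bounded. This already fails in the nominal case, which has a $p$-fold sampled zero at one. Finally, signals obeying an unknown linear equation can be estimated or predicted with near-optimal statistical risk or sublinear regret (Goldenshluger and Nemirovski, 1997; Ghai et al., 2020; Ostrovskii, 2024). To our knowledge, none of these works gives the best worst-case accuracy for the present problem.

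This paper makes the following contributions, all for noise-free samples and known order $p$:

- a sample-wise exact discretization for every model (Section 3), which extends the theorem of Andritsch et al. to every known model whose input affects the next sample (Section 4);
- a controller with accuracy $(\Gamma_p+\varepsilon)T^{p+1}\bar D$ for unknown models, under fast sampling and for references with a bounded derivative of some order (Theorem 3 in Section 5, the main result);
- a matching lower bound, which under fast sampling also determines the best accuracy near each individual model, coupled or not (Section 6.1);
- the value of $\Gamma_1$ and the exponential decay rate of $\Gamma_p$ (Section 6.2).

For $p\ge6$, the resulting band is smaller than $T^{p+1}\bar D$ although the model is unknown. For $p=1$, an arbitrarily small model uncertainty costs the factor $3/2$, in contrast to the minimum-phase theory. Section 7 gives two examples, and Section 8 concludes.

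**Notation:** Throughout, $n=p+1$. The symbol $z$ denotes the delay by one sampling period. A polynomial $Q=\sum_jQ_jz^j$ acts on sequences by $(Qx)_k=\sum_jQ_jx_{k-j}$ and on functions by $(QK)(t)=\sum_jQ_jK(t-jT)$. It is *normalized* if $Q(0)=1$, and $\|Q\|=\sum_j|Q_j|$. The $L^1$ norm is $\|\cdot\|_1$. The B-spline $K_n$ is the $n$-fold convolution of the indicator of $[0,1)$, and polynomials act on it with $T=1$. We write $\lfloor x\rceil^\alpha=|x|^\alpha\operatorname{sign}x$, and $\lfloor x\rceil^0$ is the set-valued sign. The function $\operatorname{sat}_M$ is the projection onto $[-M,M]$, and $\boldsymbol e_1$ is the first unit vector.

## 2 Problem Description

We adopt the system class of Andritsch et al. (2026),

$$
\dot y=ay+b(u+w),\qquad \dot{\boldsymbol\varphi}=\boldsymbol S\boldsymbol\varphi+\boldsymbol fy+\boldsymbol d\Delta,\qquad w=\boldsymbol\gamma^\top\boldsymbol\varphi .\tag{1}
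$$

Here $b\ne0$, $\boldsymbol\varphi\in\mathbb R^p$ with $p\ge1$, and $\Delta$ is measurable with $|\Delta|\le D$. The triple $(\boldsymbol S,\boldsymbol d,\boldsymbol\gamma^\top)$ has relative degree $p$. We call $\Sigma=(a,b,\boldsymbol S,\boldsymbol f,\boldsymbol d,\boldsymbol\gamma)$ a *model* and put

$$
\mu=b\boldsymbol\gamma^\top\boldsymbol S^{p-1}\boldsymbol d\neq0,\qquad\delta=\mu\Delta,\qquad\bar D=|\mu|D .
$$

With the state $\boldsymbol x=(y,\boldsymbol\varphi)$, the system reads

$$
\dot{\boldsymbol x}=\boldsymbol A\boldsymbol x+b\boldsymbol e_1u+\boldsymbol g\delta,\qquad
\boldsymbol A=\begin{bmatrix}a&b\boldsymbol\gamma^\top\\ \boldsymbol f&\boldsymbol S\end{bmatrix},\qquad
\boldsymbol g=\frac1\mu\begin{bmatrix}0\\ \boldsymbol d\end{bmatrix}.
$$

Let $P$ and $Z$ be the characteristic polynomials of $\boldsymbol A$ and $\boldsymbol S$. By the Schur complement formula and the relative degree assumption, the transfer functions from $u$ and $\delta$ to $y$ are $bZ/P$ and $1/P$. The roots of $P$ are $\lambda_1,\dots,\lambda_n$, and $\varrho$ is the largest modulus of a root of $PZ$. The model is *uncoupled* if $\boldsymbol f=\boldsymbol 0$. It is *nominal* if, in addition, $a=0$ and $Z(s)=s^p$.

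The input equals $u_k$ on $[kT,(k+1)T)$. For a given reference $r$, write $y_k=y(kT)$, $r_k=r(kT)$ and $\sigma_k=y_k-r_k$. A *controller* is any deterministic rule that computes $u_k$ from $y_0,\dots,y_k$ and the reference. It *achieves the accuracy* $M$ if, for every initial state and every admissible $\Delta$,

$$
\exists k_c:\quad|\sigma_k|\le M\quad\forall k\ge k_c .
$$

Unless stated otherwise, $k_c$ may depend on the model and on the trajectory. An accuracy proportional to $\bar D$ includes finite-time convergence to zero for $D=0$.

**Remark 1.** The matrix $\boldsymbol S$ need not be Hurwitz. The disturbance, the input that compensates it, and the error between the samples may therefore be unbounded. This already happens in the nominal case.

## 3 Exact Plant Discretization

An exact discretization of every model is obtained by passing to an input-output description. Define

$$
\chi(z)=\prod_{i=1}^n(1-e^{\lambda_iT}z),\qquad(\mathcal K\delta)_k=\int_0^{nT}K(t)\,\delta(kT-t)\,\mathrm dt,
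$$

where $K$ is the convolution of the $n$ functions $e^{\lambda_it}\mathbf 1_{[0,T)}(t)$. This function is known as an exponential B-spline (Unser and Blu, 2005).

**Lemma 1.** There is a polynomial $\beta$ of degree at most $p$, with $\beta_0=b\int_0^T\boldsymbol e_1^\top e^{\boldsymbol At}\boldsymbol e_1\,\mathrm dt$, such that every trajectory satisfies

$$
(\chi y)_k=(\beta u)_{k-1}+\nu_k,\qquad\nu=\mathcal K\delta,\qquad k\ge n.\tag{2}
$$

For every polynomial $Q$ and every $k\ge n+\deg Q$,

$$
|(Q\nu)_k|\le\|QK\|_1\bar D.\tag{3}
$$

**Proof.** For a vector $\boldsymbol c$, let $H_{\boldsymbol c}(t)=\boldsymbol e_1^\top e^{\boldsymbol At}\boldsymbol c$ for $t\ge0$. Extend $H_{\boldsymbol c}$, $u$ and $\delta$ by zero to $t<0$. Then

$$
y=H_{\boldsymbol x(0)}+H_{b\boldsymbol e_1}*u+H_{\boldsymbol g}*\delta .
$$

The Cayley–Hamilton theorem for $e^{\boldsymbol AT}$ gives $(\chi H_{\boldsymbol c})(t)=0$ for $t\ge nT$. Apply $\chi$ and evaluate at $kT\ge nT$. The first term vanishes. The second equals $(\beta u)_{k-1}$ with $\beta_j=\int_{jT}^{(j+1)T}\chi H_{b\boldsymbol e_1}\,\mathrm dt$. The kernel $\chi H_{\boldsymbol g}$ of the third has the Laplace transform

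$$
\frac{\chi(e^{-sT})}{P(s)}=\prod_{i=1}^n\frac{1-e^{(\lambda_i-s)T}}{s-\lambda_i},
$$

and hence equals $K$. Finally, $(Q\nu)_k=\int(QK)(t)\delta(kT-t)\,\mathrm dt$, which gives (3). ∎

The condition $\beta_0\ne0$ means that $u_k$ affects $y_{k+1}$. When it holds, we put $B=\beta/\beta_0$. For an uncoupled model, $H_{b\boldsymbol e_1}(t)=be^{at}$, and therefore

$$
\beta_0=b\int_0^Te^{at}\,\mathrm dt\ne0,\qquad B=\det(\boldsymbol I-ze^{\boldsymbol ST}),\qquad\chi=(1-e^{aT}z)B.\tag{4}
$$

In general, $H_{\boldsymbol g}$ and $H_{b\boldsymbol e_1}$ are the impulse responses of $1/P$ and $bZ/P$. Rescaling time shows that $\chi$, $\beta/(bT)$ and $T^{-p}K(T\,\cdot)$ are continuous functions of the coefficients of $T^nP(s/T)$ and $T^pZ(s/T)$. Hence, uniformly over all models of order $p$,

$$
\chi\to(1-z)^n,\qquad\frac{\beta}{bT}\to(1-z)^p,\qquad T^{-p}K(T\,\cdot)\to K_n\qquad\text{as }\varrho T\to0,\tag{5}
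$$

where the last limit is in the supremum norm. In particular, $\beta_0\ne0$ for small $\varrho T$, and $T^{-n}\|QK\|_1\to\|QK_n\|_1$ for every fixed $Q$.

## 4 Proper Implicit RESMC for a Known Model

Each controller in this paper selects $u_k$ so that a prediction of $\sigma_{k+1}$ equals a *target* $\sigma^*_{k+1}$. The target can be generated by the nominal RESMC. Zapf et al. (2026) use a similar separation for the double integrator.

The nominal proper implicit RESMC of Andritsch et al. (2026) maps an input $\tilde\sigma_k$ to an output $\bar u_k$ through the uniquely solvable relations

$$
\begin{aligned}
\bar u_k&=v_{1,k+1}+\psi_{1,k},& v_{i,k+1}&=v_{i,k}+Tv_{i+1,k+1}+T\psi_{i+1,k},\\
\eta_{k+1}&=\tilde\sigma_k+T\psi_{1,k},&\psi_{i,k}&=-k_i\lfloor\eta_{k+1}\rceil^{\frac{n-i}n}+T\psi_{i+1,k},
\end{aligned}\tag{6}
$$

for $i=1,\dots,p$, with $v_{n,k+1}=0$ and $\psi_{n,k}\in-k_n\lfloor\eta_{k+1}\rceil^0$. Put $\xi_k=\tilde\sigma_k-\tilde\sigma_{k-1}-T\bar u_{k-1}$. The proof of their main theorem, which rests on Seeber (2025, Proposition 5.10), establishes the following property.

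> **(R)** For every $L>0$ there are positive gains such that, if $|((1-z)^p\xi)_k|\le LT^n$ for all $k\ge n$, then $\tilde\sigma_k=((1-z)^p\xi)_k$ for all sufficiently large $k$.

Fix $L$ and such gains. Let $\tilde\sigma_k=\sigma_k$ for $k\le p$, and for $k\ge p$ define

$$
\begin{aligned}
\sigma^*_{k+1}&=\tilde\sigma_k+T\bar u_k+\big((1-(1-z)^p)\xi\big)_{k+1},\\
\tilde\sigma_{k+1}&=\sigma^*_{k+1}+\operatorname{sat}_{LT^n}(\sigma_{k+1}-\sigma^*_{k+1}).
\end{aligned}\tag{7}
$$

The target is available at step $k$, because $1-(1-z)^p$ has no constant term. By construction, $((1-z)^p\xi)_k=\tilde\sigma_k-\sigma_k^*$ for $k\ge n$, and this is bounded by $LT^n$. Hence (R) gives, whatever the plant does,

$$
\sigma^*_k=0\quad\text{for all sufficiently large }k.\tag{8}
$$

The accuracy results below use only (8). They also hold for the *deadbeat target* $\sigma^*\equiv0$, for which (R) is not needed.

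If the model is known, we determine $u_k$ for $k\ge p$ from

$$
(\beta u)_k=r_{k+1}+\sigma^*_{k+1}+\big((\chi-1)y\big)_{k+1}.\tag{9}
$$

**Theorem 1.** Consider a known model and a sampling time with $\beta_0\ne0$, and any reference. The controller (9) achieves the accuracy

$$
\|K\|_1\bar D\le\bar D\prod_{i=1}^{p+1}\int_0^Te^{t\operatorname{Re}\lambda_i}\,\mathrm dt .
$$

This is at most $T^{p+1}\bar D$ if $\boldsymbol A$ has no eigenvalue with positive real part.

**Proof.** Equations (2) and (9) give $\sigma_k-\sigma^*_k=\nu_k$ for $k\ge n$. Now use (8), (3) and Young's convolution inequality. ∎

**Remark 2.** For the nominal model and $L\ge\bar D$, the saturation in (7) is inactive, so $(1-z)^p\xi=\nu$. Comparison with (2) shows that $(1-z)^p$ annihilates $bTu_k-T\bar u_k-(r_{k+1}-r_k)$. If the first $p$ inputs make this sequence vanish, then (9) is exactly the controller of Andritsch et al. Thus Theorem 1 contains their theorem.

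**Remark 3.** That controller fails under an arbitrarily small model error. Take $a=0$, $\boldsymbol f=\boldsymbol 0$, $Z(s)=s^{p-1}(s-\lambda)$ with $\lambda>0$, $\Delta=0$ and $w=e^{\lambda t}$. If $\sigma_k$ were bounded, then (6) with $\tilde\sigma=\sigma$ would give $\bar u_k=O(k^p)$. This contradicts $\sigma_{k+1}-\sigma_k=T\bar u_k+b\int_{kT}^{(k+1)T}w\,\mathrm dt$.

## 5 Controller Design for an Unknown Model

Remark 3 shows the difficulty: a small parameter error multiplies an unbounded signal. However, the resulting prediction error approximately satisfies the recurrence defined by $B$. It can therefore be removed by applying $B$ once more. The use of a commuting annihilating filter is inspired by the estimation methods of Goldenshluger and Nemirovski (1997), see also Ostrovskii (2024).

This leads to the constants

$$
\Gamma(\Sigma,T)=\inf_{W(0)=1}\|WBK\|_1,\qquad
\Gamma_p=\inf_{Q(0)=1,\ Q(1)=0}\|QK_{p+1}\|_1,\tag{10}
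$$

where $W$ and $Q$ are real polynomials.

To relate them, let $V_\ell=1-(z+\dots+z^\ell)/\ell$. This polynomial is normalized and vanishes at one. Since $\|V_\ell\|=2$ and $\|(1-z)(V_\ell-1)\|=2/\ell$,

$$
\|(1-z)(V_\ell^j-1)\|\le2^{j+1}/\ell .\tag{11}
$$

Replacing $Q$ by $QV_\ell^j$ and letting $\ell\to\infty$ shows that $\Gamma_p$ is unchanged if $Q$ must be divisible by any fixed positive power of $1-z$. In particular, $\Gamma(\Sigma,T)=\Gamma_pT^{p+1}$ for the nominal model.

### 5.1 Fixed-Time Design in the Uncoupled Case

Let $\boldsymbol f=\boldsymbol 0$, and let $a$ and $b$ be known. As in Su et al. (2000), the effect of the disturbance over the last period is reconstructed as

$$
\zeta_k=y_k-e^{aT}y_{k-1}-\beta_0u_{k-1}.
$$

By (2) and (4), $(B\zeta)_k=\nu_k$ for $k\ge n$, but $B$ is unknown.

Choose a normalized polynomial $W$ and a radius $\alpha>0$. Put $B^\circ=(1-z)^p$ and $\ell=p+\deg W$. At each step $k\ge p+\ell$, do the following.

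1. Among the normalized $\hat B$ of degree at most $p$ with $\|\hat B-B^\circ\|\le\alpha$, find a minimizer $\hat B_k$ of $\max_{k-\ell<j\le k}|(\hat B\zeta)_j|$. This is a linear program of fixed size.
2. Let $\hat\zeta_{k+1}$ be the value of $\zeta_{k+1}$ for which $(WB^\circ\hat B_k\zeta)_{k+1}$ would vanish.
3. Apply $u_k=(r_{k+1}+\sigma^*_{k+1}-e^{aT}y_k-\hat\zeta_{k+1})/\beta_0$.

The earlier inputs are arbitrary.

**Theorem 2.** Consider an uncoupled model with known $a,b$ and with $\|B-B^\circ\|\le\alpha$. For every reference, every initial state and every $D\ge0$,

$$
|\sigma_k-\sigma_k^*|\le\big(\|WB^\circ K\|_1+2\alpha\|W\|\,\|K\|_1\big)\bar D\qquad\forall k\ge2p+1+\deg W.\tag{12}
$$

For every $\varepsilon>0$ there are $W$, $\alpha$ and $\tau>0$, depending only on $p$ and $\varepsilon$, such that $\varrho T\le\tau$ implies $\|B-B^\circ\|\le\alpha$ and makes the right-hand side at most $(\Gamma_p+\varepsilon)T^{p+1}\bar D$. With the deadbeat target, $k_c$ then depends only on $p$ and $\varepsilon$.

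**Proof.** By construction, $\sigma_{k+1}-\sigma^*_{k+1}=(WB^\circ\hat B_k\zeta)_{k+1}$. Since $B\zeta=\nu$,

$$
WB^\circ\hat B_k\zeta=WB^\circ\nu+W(\hat B_k-B^\circ)\nu+W(B^\circ-B)\hat B_k\zeta .
$$

At index $k+1$, the first two terms are bounded by $\|WB^\circ K\|_1\bar D$ and $\alpha\|W\|\|K\|_1\bar D$. The polynomial $W(B^\circ-B)$ has no constant term and has degree at most $\ell$. The third term thus involves $(\hat B_k\zeta)_j$ only for $k-\ell<j\le k$. These values are bounded by $\|K\|_1\bar D$, because $B$ is feasible in step 1. This proves (12).

For the last claim, choose $W$ and then $\alpha$ such that $\|WB^\circ K_n\|_1+2\alpha\|W\|<\Gamma_p+\varepsilon$. Since $\|K_n\|_1=1$, the limits (5) provide $\tau$. ∎

### 5.2 Design in the General Case

Now all parameters are unknown, including the sign of $b$ and the bound $D$. We use polyhedral estimates, with the control objective as the identification criterion, as in Sokolov (1985, 2021). The new element is that the residual is constrained both before and after filtering. This allows the analysis to proceed without any bound on $u$.

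The design parameters are a normalized polynomial $Q$, a weight $c>0$ and a ratio $q>1$. Put $m=n+\deg Q$. A vector $\boldsymbol\theta\in\mathbb R^{2n}$ lists the free coefficients of a normalized $\hat\chi$ of degree at most $n$ and of a $\hat\beta$ of degree at most $p$. Define

$$
E_j(\boldsymbol\theta)=(\hat\chi y)_j-(\hat\beta u)_{j-1},\qquad
J_k(\boldsymbol\theta)=\max_{m\le j\le k}\max\big\{|(QE(\boldsymbol\theta))_j|,\ c|E_j(\boldsymbol\theta)|\big\}.
$$

The inputs before step $m$ are arbitrary. At each step $k\ge m$, the controller does the following.

- **(C1)** Compute $\min J_k$ by linear programming. Let $\Lambda_k$ be the smallest element of $\{0\}\cup\{q^i:i\in\mathbb Z\}$ that is at least $\min J_k$.
- **(C2)** Find the point $\bar{\boldsymbol\theta}_k$ of least Euclidean norm in the polyhedron $\Theta_k=\{\boldsymbol\theta:J_k(\boldsymbol\theta)\le\Lambda_k\}$.
- **(C3)** If this point has $\hat\beta_0\ne0$, set $\boldsymbol\theta_k=\bar{\boldsymbol\theta}_k$. Otherwise choose $\boldsymbol\theta_k$ with $\hat\beta_0\ne0$, $|\boldsymbol\theta_k-\bar{\boldsymbol\theta}_k|\le1/k$ and $J_k(\boldsymbol\theta_k)\le\Lambda_k+1/k$. Choose it in $\Theta_k$ if that set contains any point with $\hat\beta_0\ne0$.
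- **(C4)** Select $u_k$ such that $(QE(\boldsymbol\theta_k))_{k+1}$ would vanish for $y_{k+1}=r_{k+1}+\sigma^*_{k+1}$.

Step (C3) is possible because $J_k$ is continuous and $\Theta_k$ is convex. It ensures that (C4) has a unique solution.

**Lemma 2.** Apply (C1)–(C4) to a model with $\beta_0\ne0$. For every normalized $W$ such that the sequence $Wr$ is bounded,

$$
\limsup_{k\to\infty}|\sigma_k|\le q\max\{\|QK\|_1,\ c\|K\|_1\}\Big(1+\frac2c\|Q-WB\|\Big)\bar D .\tag{13}
$$

If $D=0$, then $\sigma_k=0$ for all sufficiently large $k$, for every reference.

**Proof.** By (C4) and (8), all sufficiently large $k$ satisfy

$$
\sigma_{k+1}=(QE(\boldsymbol\theta_k))_{k+1}.\tag{14}
$$

*Step 1: the increments of the estimate tend to zero.* The true parameter has the residual $\nu$. By (3), the nondecreasing sequence $\Lambda_k$ is bounded, so it is eventually equal to a constant

$$
\Lambda\le q\max\{\|QK\|_1,\ c\|K\|_1\}\bar D.\tag{15}
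$$

Each $J_k$ is a maximum of moduli of affine functions. Let $\mathcal V\subseteq\mathbb R^{2n}$ be the span of the gradients of all these functions, over all $k$. Choose $k'$ such that $\Lambda_{k'}=\Lambda$ and the gradients occurring in $J_{k'}$ already span $\mathcal V$. Then $\Theta_{k'}\cap\mathcal V$ is compact.

For $k\ge k'$, the sets $\Theta_k$ decrease and are invariant under translation by $\mathcal V^\perp$. Hence $\bar{\boldsymbol\theta}_k\in\Theta_{k'}\cap\mathcal V$, and these points are bounded. Since $\bar{\boldsymbol\theta}_{k+1}\in\Theta_k$, the projection inequality gives

$$
|\bar{\boldsymbol\theta}_{k+1}-\bar{\boldsymbol\theta}_k|^2\le|\bar{\boldsymbol\theta}_{k+1}|^2-|\bar{\boldsymbol\theta}_k|^2 .
$$

Summing and using (C3), we obtain $\boldsymbol\theta_{k+1}-\boldsymbol\theta_k\to0$.

*Step 2: decomposition of the error.* Fix a large $k$. Let $\tilde\chi,\tilde\beta$ be the differences of the polynomials belonging to $\boldsymbol\theta_k$ and $\boldsymbol\theta_{k+1}$, and let

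$$
\tilde E=E(\boldsymbol\theta_k)-E(\boldsymbol\theta_{k+1})=\tilde\chi y-z\tilde\beta u .
$$

By (14),

$$
\sigma_{k+1}=(QE(\boldsymbol\theta_{k+1}))_{k+1}+((Q-WB)\tilde E)_{k+1}+(WB\tilde E)_{k+1}.
$$

The first term has modulus at most $\Lambda+1/k$. The polynomial $Q-WB$ has no constant term. For large $k$, the second term therefore involves only indices $m\le j\le k$, at which $|\tilde E_j|\le2(\Lambda+1/k)/c$. In the third term, (2) eliminates the input:

$$
WB\tilde E=\big(B\tilde\chi-\beta_0^{-1}\tilde\beta\chi\big)(W\sigma+Wr)+\beta_0^{-1}\tilde\beta W\nu .
$$

Here $Wr$ and $\nu$ are bounded, and $\|\tilde\chi\|+\|\tilde\beta\|\to0$ by Step 1. Consequently, for some sequence $\varepsilon_k\to0$,

$$
|\sigma_{k+1}|\le\Lambda\Big(1+\frac2c\|Q-WB\|\Big)+\varepsilon_k\Big(1+\max_{j\le k+1}|\sigma_j|\Big).\tag{16}
$$

*Step 3: conclusion.* If $\sigma$ were unbounded, (16) would fail at sufficiently late indices at which $|\sigma_{k+1}|$ attains a new maximum. So $\sigma$ is bounded, and (13) follows from (15) and (16).

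If $D=0$, then $\Lambda_k=0$ for all $k$. The sets $\Theta_k$ are then decreasing affine subspaces, so they are eventually constant. They contain the true parameter, for which $\beta_0\ne0$. By (C3), $\boldsymbol\theta_k\in\Theta_k=\Theta_{k+1}$ for large $k$, and (14) gives $\sigma_{k+1}=0$. ∎

**Theorem 3.** Consider system (1) with known order $p$, an unknown model and an unknown bound $D\ge0$, controlled by (C1)–(C4). Let $\varepsilon>0$.

**(a)** There are $Q,c,q$ and $\tau>0$, depending only on $p$ and $\varepsilon$, with the following property. For every model and sampling time with $\varrho T\le\tau$, every reference such that $r^{(j)}$ is bounded for some $j\ge0$, every initial state and every admissible $\Delta$,

$$
\exists k_c:\quad|\sigma_k|\le(\Gamma_p+\varepsilon)\,T^{p+1}\bar D\quad\forall k\ge k_c .
$$

**(b)** Let $T$ and a model $\Sigma^\circ$ with $\beta_0^\circ\ne0$ be given. There are $Q,c,q$ that achieve the accuracy $(\Gamma(\Sigma^\circ,T)+\varepsilon)\bar D$ for all bounded references and all models in a neighborhood of $\Sigma^\circ$.

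**(c)** For arbitrary $Q,c,q$ and every model and sampling time with $\beta_0\ne0$, there is a finite $C$, depending only on these data, such that the accuracy $C\bar D$ is achieved for all bounded references.

In each case, $\sigma_k$ reaches zero in finite time if $\Delta\equiv0$.

**Proof.** Lemma 2 covers $D=0$. For $D>0$ it suffices to make the right-hand side of (13) strictly smaller than the claimed accuracy. Part (c) follows with $W=1$.

For (a), by the observation after (11) there is a normalized $W^\circ$ such that $Q=W^\circ(1-z)^n$ satisfies $\|QK_n\|_1<\Gamma_p+\varepsilon$. Put $c=\|QK_n\|_1>0$, and choose $q>1$ with $qc<\Gamma_p+\varepsilon$.

If $r^{(j)}$ is bounded, so is the sequence $(1-z)^jr$. Lemma 2 thus applies with $W=W^\circ(1-z)V_\ell^j$. By (11),

$$
\lim_{\ell\to\infty}\|Q-WB\|=\big\|W^\circ(1-z)\big((1-z)^p-B\big)\big\|,
$$

so (13) holds with this value, which does not depend on $j$. By (5), the resulting bound divided by $T^n\bar D$ tends to $qc$ as $\varrho T\to0$, uniformly in the model. This provides $\tau$.

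For (b), let $B^\circ,K^\circ$ belong to $\Sigma^\circ$. Choose a normalized $W$ and $q>1$ with $q\|WB^\circ K^\circ\|_1<\Gamma(\Sigma^\circ,T)+\varepsilon$. Put $Q=WB^\circ$ and $c=\|QK^\circ\|_1/\|K^\circ\|_1$. The coefficient of $\bar D$ in (13) is continuous in the model and equals $q\|QK^\circ\|_1$ at $\Sigma^\circ$. ∎

**Remark 4.** The proof uses (C4) only for large $k$. One may therefore start with controller (9) for a presumed model $\Sigma^\circ$ and a presumed bound $\bar D^\circ$, and switch permanently to (C4) when the residual of that model first exceeds $\|K^\circ\|_1\bar D^\circ$ in modulus. If this happens, Theorem 3 applies. If it never happens, the band $\|K^\circ\|_1\bar D^\circ$ is reached. With the nominal presumption, this controller coincides with that of Andritsch et al. whenever their hypotheses hold, and it also covers the unknown models of Theorem 3.

## 6 Best Possible Control Accuracy

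### 6.1 Lower Bound

For known models, Seeber and Andritsch (2025), Andritsch et al. (2026) and Zapf et al. (2026) derive lower bounds from two mirrored disturbances with equal samples. We combine this idea with the duality of optimal recovery (Micchelli and Rivlin, 1977) and let the two scenarios have different models.

Two further difficulties arise. The large errors must recur forever for one fixed model, although the controller keeps learning. Moreover, in the coupled case the controller can influence the disturbance state. We first collect three facts on sampling.

**Lemma 3.** Let $\beta_0\ne0$ and

$$
|\operatorname{Im}\lambda_i|\,T<\pi,\qquad i=1,\dots,n.\tag{17}
$$

**(a)** Any $y,u,\delta$ that satisfy (2) are generated by (1) from some initial state.

**(b)** There is a bounded function $\Psi$ on $[0,T)$, continuous in the model with respect to the supremum norm, such that the operator defined by $(\mathcal Rx)(kT-t)=x_k\Psi(t)$, $0\le t<T$, satisfies $\mathcal K\mathcal Rx=x$. We write $\kappa=\sup|\Psi|$.

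**(c)** The model belongs to a continuous family of models with the same $\mu$, parametrized by their polynomials $B$, which range over a neighborhood in the set of normalized polynomials of degree at most $p$. If $\boldsymbol f=\boldsymbol 0$, the family can be chosen so that only $\boldsymbol S$ varies.

**Proof.** The triple $(\boldsymbol A,\boldsymbol g,\boldsymbol e_1^\top)$ is minimal, since its transfer function is $1/P$. Sampling preserves observability if no two eigenvalues differ by a nonzero multiple of $2\pi\mathrm i/T$ (Kalman et al., 1963). Hence $(e^{\boldsymbol AT},\boldsymbol e_1^\top)$ is observable.

(a) By observability, an initial state can be chosen that produces $y_0,\dots,y_p$. The later samples are determined by (2).

(b) For $0\le t<T$ and $j=0,\dots,p$,

$$
K(t+jT)=\boldsymbol e_1^\top\Big(\sum_{i\le j}\chi_ie^{\boldsymbol A(j-i)T}\Big)e^{\boldsymbol At}\boldsymbol g .
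$$

These $n$ functions are linearly independent, by sampled observability and by controllability of $(\boldsymbol A,\boldsymbol g)$. Let $\Psi$ be the element of their span whose $L^2$ inner product is one with the first function and zero with the others. Then $\mathcal K\mathcal Rx=x$. Continuity follows from that of the inverse Gram matrix.

(c) Replace the input vector $b\boldsymbol e_1$ by a vector $\boldsymbol b=(b',\boldsymbol b_2)$. The proof of Lemma 1 yields the same $\chi$ and $K$, and the formal power series identity

$$
\beta(z)=\chi(z)\sum_{k\ge0}z^k\,\boldsymbol e_1^\top e^{\boldsymbol AkT}\Big(\int_0^Te^{\boldsymbol At}\mathrm dt\Big)\boldsymbol b .
$$

The integral is invertible by (17). By observability, the linear map $\boldsymbol b\mapsto\beta$ is injective, hence bijective. For $\boldsymbol b$ near $b\boldsymbol e_1$, the new state $\boldsymbol\varphi-\boldsymbol b_2y/b'$ restores the form (1), with the same relative degree and the same $\mu$. Keeping $\beta_0$ fixed gives the family.

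If $\boldsymbol f=\boldsymbol 0$, use (4) instead. By (17), the principal logarithm recovers $Z$ continuously from every nearby $B$. This $Z$ is assigned by pole placement, $\boldsymbol S\mapsto\boldsymbol S+\boldsymbol d\boldsymbol k^\top$, which preserves the relative degree and $\mu$. ∎

**Theorem 4.** There is $\tau_0>0$, depending only on $p$, with the following property. Suppose that the model $\Sigma^\circ$ and $T$ satisfy one of these conditions:

1. $\varrho T\le\tau_0$;
2. (17) holds and $\boldsymbol f=\boldsymbol 0$;
3. (17) holds and $\beta$ has no zero with $|z|\le1$.

Let $D>0$ and $0<M<\Gamma(\Sigma^\circ,T)$, and let the reference be bounded. For every controller and every neighborhood of $\Sigma^\circ$, there are a model in this neighborhood with the same $\mu$, an initial state and an admissible $\Delta$ such that

$$
|\sigma_k|\ge M\bar D\quad\text{for infinitely many }k.
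$$

Under condition 2, the model can be chosen to differ from $\Sigma^\circ$ only in $\boldsymbol S$.

**Proof.** Rescale time and amplitude so that $T=1$ and $\bar D=1$, and write $\Gamma=\Gamma(\Sigma^\circ,1)$. Each condition implies that $\Sigma^\circ$ satisfies the hypotheses of Lemma 3 and

$$
4\kappa M|\chi(z_0)|<1\quad\text{for every zero }z_0\text{ of }B\text{ with }|z_0|\le1.\tag{18}
$$

Under condition 3 there is no such zero, and under condition 2 we have $\chi(z_0)=0$ by (4). For condition 1, use (5). As $\tau_0\to0$, the numbers $\kappa$ and $\Gamma\le\|B\|\|K\|_1$ stay bounded, all zeros of $B$ tend to one, and so $\chi(z_0)\to0$.

We identify each $B$ near the polynomial $B^\circ$ of $\Sigma^\circ$ with its model from Lemma 3(c), and mark its data with the subscript $B$. Let $B^+$ be the normalized factor of $B$ that collects the zeros with $|z|<1$. The two-sided solutions of $B^+h=0$ tend to zero as $j\to-\infty$. Let $\iota_1=1$ and $\iota_j=0$ for $j\ne1$.

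*Step 1: an extremal input.* We construct a closed ball $\mathcal B$ of normalized polynomials, inside the given neighborhood, with the following properties. Every $B\in\mathcal B$ satisfies (17) and (18) and has no zero on the unit circle. Moreover, it admits a function $G$ on $(-\infty,1]$ and a sequence $h$ with

$$
\|G\|_\infty<1,\qquad\lim_{t\to-\infty}G(t)=0,\qquad B^+h=0,\qquad(\mathcal K_BG)_j=h_j+M\iota_j\quad(j\le1).\tag{19}
$$

By (10), $\Gamma$ is the distance in $L^1(0,\infty)$ from $B^\circ K^\circ$ to the span of $z^jB^\circ K^\circ$, $j\ge1$. The Hahn–Banach theorem provides a function $G^\circ$ on $(-\infty,1]$ with $|G^\circ|\le1$ and

$$
(B^\circ\mathcal K^\circ G^\circ)_j=\Gamma\iota_j\qquad(j\le1).
$$

Let $h^\circ$ be the two-sided solution of $B^\circ h^\circ=0$ that equals $\mathcal K^\circ G^\circ$ for $j\le0$. It is bounded for $j\le1$, and there $\mathcal K^\circ G^\circ=h^\circ+\Gamma\iota$.

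For small $\vartheta>0$, put

$$
G^\vartheta(t)=e^{\vartheta(t-1)}G^\circ(t),\qquad h_j^\vartheta=e^{\vartheta(j-1)}h^\circ_j,\qquad B^\vartheta(z)=B^\circ(e^\vartheta z).
$$

The polynomial $B^\vartheta$ has no zero on the unit circle and annihilates $h^\vartheta$. Since $h^\vartheta_j\to0$ as $j\to-\infty$, the factor $(B^\vartheta)^+$ already annihilates it.

For $B$ near $B^\vartheta$, the factor $B^+$ has a constant degree $p^+$ and depends continuously on $B$. Let $h^B$ solve $B^+h^B=0$ and agree with $h^\vartheta$ at the $p^+$ indices $1,0,\dots,2-p^+$. The backward recursion is exponentially stable, so $h^B\to h^\vartheta$ uniformly on $j\le1$ as $B\to B^\vartheta$.

The defect $x=h^B+\Gamma\iota-\mathcal K_BG^\vartheta$ tends to zero as $j\to-\infty$ and satisfies

$$
\sup_{j\le1}|x_j|\le\sup_{j\le1}|h_j^B-h_j^\vartheta|+n\vartheta\|K^\circ\|_1+\|K_B-K^\circ\|_1 .
$$

It becomes arbitrarily small if we choose first $\vartheta$ and then the ball $\mathcal B$ around $B^\vartheta$ small enough. Since $M<\Gamma$, the pair

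$$
G=\frac M\Gamma(G^\vartheta+\mathcal R_Bx),\qquad h=\frac M\Gamma h^B
$$

then satisfies (19). Conditions (17) and (18) persist by continuity.

*Step 2: admissible records.* A record $y_0,\dots,y_N$ with $N\ge p$ determines $u_0,\dots,u_N$ through the controller. Call it *admissible* if (2) holds for $n\le k\le N$ with some $B$ in the interior of $\mathcal B$ and some $\delta$ with $\|\delta\|_{L^\infty(0,N)}<1$. Every record with $N=p$ is admissible.

We claim that every admissible record has an admissible extension containing a new sample with $|\sigma_k|\ge M$. Suppose that some record has none, and fix its $B$ and $\delta$. A *continuation* is obtained by extending $\delta$ with $|\delta|\le1/2$ on $(N,\infty)$ and generating $y,u$ from (2) and the controller. Every continuation satisfies $|\sigma_k|<M$ for $k>N$. Hence $y$ and, by (2), $Bu$ are bounded uniformly over all continuations.

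*Step 3: all growing modes can be excited.* Let $z_0$ be a zero of $B^+$, and write $B=(1-z/z_0)\check B$. For $k\ge p$,

$$
z_0^k(\check Bu)_k-z_0^{k-1}(\check Bu)_{k-1}=z_0^k(Bu)_k .
$$

The limit $\Xi(z_0)=\lim_kz_0^k(\check Bu)_k$ therefore exists, uniformly over all continuations. For two continuations, the second marked by a prime, summation and (2) give

$$
\beta_0z_0(\Xi-\Xi')=\chi(z_0)\sum_{k>N}z_0^k(\sigma_k-\sigma'_k)-\sum_{k>N}z_0^k(\nu_k-\nu'_k).\tag{20}
$$

Let $U=\sum_{k>N}|z_0|^k$. Choose signs $s_k=\pm1$ with $|\sum_{k>N}s_kz_0^k|\ge U/2$. The signs of either the real or the imaginary parts of $z_0^k$ will do.

Take the two continuations with $\delta=\pm\mathcal Rs/(2\kappa)$ on $(N,\infty)$, for which $\nu_k-\nu_k'=s_k/\kappa$. The last sum in (20) has modulus at least $U/(2\kappa)$, while the other term on the right has modulus at most $2M|\chi(z_0)|U$. By (18), $\Xi\ne\Xi'$, so one of the two is nonzero.

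By uniform convergence, $\Xi(z_0)\ne0$ for every continuation that follows this one for sufficiently long. Replace the record by such a longer one, which again has no extension of the claimed kind. Repeat this for each zero of $B^+$, denote the final length again by $N$, and continue with $\delta=0$ on $(N,\infty)$.

Since $Bu$ is bounded and $B$ has no zero on the unit circle, we can write $u=u^++u^{\mathrm b}$, where $B^+u^+=0$ on $\mathbb Z$ and $u^{\mathrm b}$ is bounded for $k\ge0$. As every $\Xi(z_0)$ is nonzero, no proper factor of $B^+$ annihilates $u^+$. Thus $zu^+,\dots,z^{p^+}u^+$ form a basis of the solutions of $B^+h=0$.

*Step 4: two indistinguishable scenarios.* Take $G,h$ from (19). By Step 3, for each $k$ there is a real polynomial $Y_k$ with $Y_k(0)=0$, degree at most $p^+$, and

$$
\beta_0(Y_ku^+)_{j-1}=h_{j-k}\qquad\forall j .
$$

If $p^+=0$, then $h=0$ and $Y_k=0$. The right-hand side tends to zero in the finite-dimensional solution space as $k\to\infty$, so $Y_k\to0$. Hence $B_\pm=B\mp Y_k$ lie in the interior of $\mathcal B$ for large $k$. Their data are marked by $\pm$.

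Consider the two records $y^\pm$ that equal $y$ up to index $k$ and end with $y_{k+1}\pm M$. They have the same inputs $u_0,\dots,u_k$. The sequences $y$, $Bu$ and $u^{\mathrm b}$ are bounded, and so is $h_j$ for $j\le1$. Hence, as $k\to\infty$ and uniformly in $n\le j\le k+1$,

$$
\begin{aligned}
(\chi_\pm y^\pm)_j-(\beta_\pm u)_{j-1}&=\nu_j\pm(h_{j-k}+M\iota_{j-k})+o(1)\\
&=\big(\mathcal K_\pm(\delta\pm G(\cdot-k))\big)_j+o(1).
\end{aligned}
$$

By Lemma 3(b), the remainder is absorbed by a uniformly $o(1)$ change of the input $\delta\pm G(\cdot-k)$. Since $\delta$ vanishes after $N$ and $G$ tends to zero at $-\infty$,

$$
\limsup_{k\to\infty}\|\delta\pm G(\cdot-k)\|_{L^\infty(0,k+1)}\le\max\{\|\delta\|_\infty,\|G\|_\infty\}<1 .
$$

Both records are therefore admissible for large $k$. Their last samples differ by $2M$, so one of them has $|\sigma_{k+1}|\ge M$. This contradiction proves the claim of Step 2.

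*Step 5: one fixed model.* Applying the claim repeatedly gives an infinite record with $|\sigma_k|\ge M$ infinitely often. Longer and longer initial parts of it are explained by pairs $(B_i,\delta_i)$, where we extend $\delta_i$ by zero. Along a subsequence, $B_i\to B\in\mathcal B$ and $\delta_i\to\delta$ weakly-$*$ in $L^\infty(0,\infty)$, with $|\delta|\le1$. The kernels converge in $L^1$, so (2) holds for $(B,\delta)$ at every $k\ge n$. Lemma 3(a) provides the initial state. ∎

**Corollary 1.** Under any condition of Theorem 4, and for a bounded reference, $\Gamma(\Sigma^\circ,T)$ is the infimum of all $M$ such that some controller achieves the accuracy $M\bar D$ on some neighborhood of $\Sigma^\circ$. In Theorems 2 and 3(a), $\Gamma_p$ cannot be replaced by a smaller constant for any controller and any $\tau>0$, even if everything except $\boldsymbol S$ is known.

**Proof.** The first claim combines Theorems 3(b) and 4. For the second, apply Theorem 4 with condition 2 to the nominal model. It has $\Gamma(\Sigma^\circ,T)=\Gamma_pT^{p+1}$, and all nearby models satisfy $\varrho T\le\tau$. ∎

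### 6.2 Size of the Optimal Constant

**Proposition 1.** The sequence $\Gamma_p$ is nonincreasing, and

$$
\Gamma_1=\frac32,\qquad\Gamma_p\le\frac{302}{315}<1\ \ (p\ge6),\qquad\Gamma_p\ge\Big(\frac e\pi\Big)^{p+1},\qquad\lim_{p\to\infty}\Gamma_p^{1/p}=\frac e\pi .
$$

**Proof.** Monotonicity follows from $QK_{n+1}=(QK_n)*K_1$. The choice $Q=1-z$ gives $QK_n=\dot K_{n+1}$. B-splines are unimodal, so $\Gamma_p\le2\max K_{p+2}$. The values $\max K_3=3/4$ and $\max K_8=151/315$ give the two upper bounds.

For $p=1$, let $G=1$ on $(0,3/2)$ and $G=-1$ on $(3/2,3)$. On the subsequent unit intervals, let $G$ take the values $-1/2,-1,-1/2,-1,\dots$. Then $\int K_2(t-j)G(t)\,\mathrm dt$ equals $3/4$ for $j=0$ and $-3/4$ for every $j\ge1$. If $Q(0)=1$ and $Q(1)=0$, it follows that

$$
\|QK_2\|_1\ge\int(QK_2)G\,\mathrm dt=\frac34-\frac34\sum_{j\ge1}Q_j=\frac32 .
$$

The remaining claims follow Szegő's classical argument from prediction theory. Let $F(\omega)=|\sin(\omega/2)/(\omega/2)|$. The mean of $\log F$ over $[-\pi,\pi]$ is $\log(e/\pi)$. The Fourier transform gives

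$$
|Q(e^{\mathrm i\omega})|F(\omega)^n\le\|QK_n\|_1 .
$$

By Jensen's formula, the mean of $\log|Q(e^{\mathrm i\omega})|$ is nonnegative for normalized $Q$. Averaging logarithms yields $\|QK_n\|_1\ge(e/\pi)^n$.

Conversely, fix $\vartheta>1$ and choose a cosine polynomial $C$ with $1\le CF^2\le\vartheta^2$ on $[-\pi,\pi]$. By the Fejér–Riesz theorem, $C=C_0^2|V(e^{\mathrm i\omega})|^2$ with $C_0>0$ and a real normalized $V$ without zeros in the closed unit disc. Averaging logarithms gives $1/C_0\le e/\pi$, and hence

$$
|V(e^{\mathrm i\omega})|F(\omega)\le\vartheta e/\pi\qquad(|\omega|\le\pi).
$$

This extends to all real $\omega$, because $F(\omega+2\pi j)\le F(\omega)$ for $|\omega|\le\pi$ and integer $j$.

Take $Q=(1-z)V^n$. By Plancherel's theorem, $\|QK_n\|_2\le2(\vartheta e/\pi)^{n-1}\|VK_1\|_2$. The support of $QK_n$ has length $O(n)$, so the Cauchy–Schwarz inequality gives $\Gamma_p=O(\sqrt n\,(\vartheta e/\pi)^n)$. Letting $\vartheta\to1$ proves the limit. ∎

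**Remark 5.** For $p\ge6$, Theorem 2 and Proposition 1 answer the question of Andritsch et al. (2026) affirmatively. The band $T^{p+1}\bar D$ can be reduced by a factor exponential in $p$, even without knowledge of the disturbance model. The exact values of $\Gamma_p$ for $p\ge2$ are not evaluated here.

## 7 Examples

The first example is the super-twisting setting with an uncertain pole: $p=1$, $a=0$, $\boldsymbol f=0$ and $\boldsymbol S=\lambda$, where only $|e^{\lambda T}-1|\le\alpha$ is known. Take $W=1$ in Section 5.1. Let $m_k$ be the projection of $\zeta_k/\zeta_{k-1}$ onto $[1-\alpha,1+\alpha]$, with $m_k=1$ if $\zeta_{k-1}=0$. With the deadbeat target, the controller is

$$
u_k=\frac{r_{k+1}-y_k-\zeta_k-m_k(\zeta_k-\zeta_{k-1})}{bT}.
$$

The kernel $K$ differs from the nominal one by at most $\alpha T^2$ in $L^1$. Thus (12) gives

$$
|\sigma_k|\le\big(\tfrac32+4\alpha+2\alpha^2\big)T^2\bar D\qquad\forall k\ge3 .
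$$

By Theorem 4, no controller achieves a constant below $3/2$ for any $\alpha>0$. For $\alpha=0$, the constant $1$ is achieved (Seeber and Andritsch, 2025). The best accuracy is therefore discontinuous at zero uncertainty.

The second example is the system of rotating inertias that Andritsch et al. (2026) study by simulation. It has $b=1/3$ and

$$
\boldsymbol A=\begin{bmatrix}-1/3&1/3&0\\1/2&-3/2&1\\0&2&-2\end{bmatrix},
$$

with eigenvalues $0$ and $(-23\pm\sqrt{241})/12$. The off-diagonal entries are nonnegative, so $\boldsymbol e_1^\top e^{\boldsymbol At}\boldsymbol e_1>0$ and $\beta_0>0$ for every $T$. For their sampling time $T=0.1$, Theorem 1 guarantees the accuracy $0.83\,T^3\bar D$ for every reference. For $\Delta\equiv0$, the sampled error vanishes after finitely many steps. By Lemma 2, the latter also holds under (C1)–(C4) when no mechanical parameter is known.

## 8 Conclusion

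The accuracy order $T^{p+1}\bar D$, previously proved for a known integrator chain, is achievable under fast sampling for every model of the class (1), with only its order known and with a reference that has a bounded derivative of some order. The best possible constant is $\Gamma_p$. It equals $3/2$ for $p=1$, is below one for $p\ge6$, and decays at the exponential rate $e/\pi$.

The general controller stores all past data, and we give no bound on its transient. Finite memory and a fixed convergence time were obtained only for a known plant with an uncoupled disturbance. Extending these properties to coupled models remains open, as does the best accuracy for slowly sampled coupled models that are not minimum-phase.

## References

Acary, V., Brogliato, B., 2010. Implicit Euler numerical scheme and chattering-free implementation of sliding mode systems. *Systems & Control Letters* 59, 284–293.

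Andritsch, B., Koch, S., Moreno, J.A., 2026. Model-based disturbance rejection via sliding-mode control: Continuous-time formulation and proper implicit discretization. arXiv:2610.02890.

Fomin, V.N., Fradkov, A.L., Yakubovich, V.A., 1981. *Adaptive Control of Dynamic Objects*. Nauka, Moscow (in Russian).

Ghai, U., Lee, H., Singh, K., Zhang, C., Zhang, Y., 2020. No-regret prediction in marginally stable systems. arXiv:2002.02064.

Goldenshluger, A., Nemirovski, A., 1997. Adaptive de-noising of signals satisfying differential inequalities. *IEEE Transactions on Information Theory* 43, 872–889.

Goodwin, G.C., Ramadge, P.J., Caines, P.E., 1980. Discrete-time multivariable adaptive control. *IEEE Transactions on Automatic Control* 25, 449–456.

Kalman, R.E., Ho, Y.C., Narendra, K.S., 1963. Controllability of linear dynamical systems. *Contributions to Differential Equations* 1, 189–213.

Levant, A., 1993. Sliding order and sliding accuracy in sliding mode control. *International Journal of Control* 58, 1247–1263.

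Levant, A., 2003. Higher-order sliding modes, differentiation and output-feedback control. *International Journal of Control* 76, 924–941.

Micchelli, C.A., Rivlin, T.J., 1977. A survey of optimal recovery. In: *Optimal Estimation in Approximation Theory*. Plenum, 1–54.

Nikiforov, V.O., 1998. Adaptive non-linear tracking with complete compensation of unknown disturbances. *European Journal of Control* 4, 132–139.

Ostrovskii, D.M., 2024. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.

Seeber, R., 2025. Proper implicit discretization of arbitrary-order robust exact differentiators. Preprint version: arXiv:2404.02770.

Seeber, R., Andritsch, B., 2025. Proper implicit discretization of the super-twisting controller—without and with actuator saturation. *Automatica* 173, 112027.

Serrani, A., Isidori, A., Marconi, L., 2001. Semi-global nonlinear output regulation with adaptive internal model. *IEEE Transactions on Automatic Control* 46, 1178–1194.

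Sokolov, V.F., 1985. Adaptive suboptimal control in the case of constrained noise. *Automation and Remote Control* 46, 1131–1139.

Sokolov, V.F., 2021. Adaptive optimal tracking of a discrete-time minimum-phase plant under output uncertainty. *Avtomatika i Telemekhanika*, no. 8, 108–128.

Su, W.-C., Drakunov, S.V., Özgüner, Ü., 2000. An $O(T^2)$ boundary layer in sliding mode for sampled-data systems. *IEEE Transactions on Automatic Control* 45, 482–485.

Unser, M., Blu, T., 2005. Cardinal exponential splines: Part I—Theory and filtering algorithms. *IEEE Transactions on Signal Processing* 53, 1425–1438.

Zapf, M., Andritsch, B., Fridman, L., Horn, M., 2026. Implicit discretization of PID-like sliding-mode control with third-order output accuracy. arXiv:2611.17863.
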